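# Two-Sided Accuracy of the Error Indicator in Block Lanczos Bidiagonalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hallman's algorithm `randUBV` approximates a matrix $A$ by $UBV^T$, reorthogonalizes only $V$, and estimates its squared error by $E=\|A\|_F^2-\|B\|_F^2$. The existing guarantee for $E$ is one-sided, and deteriorates with deflation and with the loss of orthogonality in $U$. We show that neither effect matters. If $V$ is orthonormal to working precision, then $E$ equals the squared error up to roundoff. This follows from a local formula for the error whose remainder is of second order. The formula also gives an indicator that needs only a semiorthogonal $V$, and a deterministic mixed-precision indicator that resolves errors of the order of the unit roundoff instead of its square root. Finally, we analyze the truncated SVD of the output and address Hallman's question of whether one-sided reorthogonalization is safe at rough tolerances.

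## 1. Introduction

Given a nonzero $A\in\mathbb R^{m\times n}$ with $m\ge n$, the *fixed-accuracy* problem asks for an approximation of small rank whose Frobenius norm error is below $\tau\|A\|_F$. An algorithm for this problem has to recognize when it has succeeded, preferably without forming the residual.

Yu, Gu, and Li [16] do this for randomized subspace iteration by subtracting squared norms. Hallman's `randUBV` [6] does the same for block Lanczos bidiagonalization. It returns $A\approx UBV^T$ with $B$ block bidiagonal, and monitors
$$E=\|A\|_F^2-\|B\|_F^2 .$$
As proposed by Simon and Zha [12] for the single-vector process, it saves work by reorthogonalizing $V$ alone. The usual justification of $E$, which needs $U^TU=I$, is then unavailable. Assuming that $V^TV=I$ and neglecting roundoff in the recurrence for $U$, the main theorem of [6] states that after $k$ steps
$$\|A-UBV^T\|_F^2\le E+4\varepsilon_{k+1}\|A\|_F^2+2\delta\sqrt d\,(1+2\varepsilon_{k+1})\|A\|_F. \tag{1.1}$$
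Here $\delta$ is the deflation tolerance, $d$ counts the columns deflated from $U$, and $\varepsilon_{k+1}$ is the largest of the norms $\|U_j^TU_j-I\|_2$ and $\|U_{j-1}^TU_j\|_2$ over the blocks $j\le k+1$.

No bound on $\varepsilon_{k+1}$ accompanies (1.1), and we will see that it can be $1/\sqrt2$ even in exact arithmetic. The inequality also gives no lower bound on the error, and it does not cover the truncated SVD that is finally returned. Both [6] and [16] observe that their indicator cannot resolve relative errors below $\sqrt u$, where $u$ is the unit roundoff.

The closest other work concerns backward stability. Barlow [1] showed that the single-vector process with one-sided reorthogonalization produces the bidiagonal form of a nearby matrix. This builds on work of Barlow, Bosner, and Drmač [2], who also obtain nearly orthogonal leading left singular vectors from a complete reduction. Li, Tan, and Zhao [8] and Daužickaitė et al. [3] extend the analysis to other reorthogonalization strategies. These results are for block size one, and their perturbations are of first order in $u$ and in the loss of orthogonality of $V$. Treating deflation as one more backward error would bring back a term linear in $\delta$.

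Errors below $\sqrt u$ can be estimated with random probes; see [5] and the recent papers [9, 13]. Those estimates are correct up to a factor, with some probability of failure.

### 1.1. Contributions

Let $\eta=\|V^TV-I\|_F$. Our main result, Theorem 4.4, holds in floating-point arithmetic for every block size and deflation tolerance. It assumes nothing about orthogonality between the blocks of $U$.

- **Both correction terms in (1.1) can be removed.** We prove
$$\big|\,\|A-UBV^T\|_F^2-E\,\big|=\mathcal O(u+\eta)\|A\|_F^2 .$$
With Householder reorthogonalization $\eta=\mathcal O(u)$, so no hypothesis on the computed factors remains. Without roundoff $E$ is exact, however much is deflated.
- **Semiorthogonality on one side suffices.** If each block of $V$ is orthonormal to working precision, an inexpensive scalar correction replaces $\eta$ by $\eta^2$ plus the product of $\eta$ with the relative size of the deflated part.
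- **The $\sqrt u$ limit can be overcome deterministically.** A sum of local terms, evaluated in doubled precision, determines the *unsquared* error to within $\mathcal O(u+\eta)\|A\|_F$ plus the size of the deflated part.

The conclusions of [6] ask for a proof that one-sided reorthogonalization is safe when the tolerance is rough. Theorem 5.2 and Corollary 5.3 show that it is safe for the error of every truncation. It is also safe for the retained left singular vectors, provided that they are taken from $B$ without its last block column. Example 6.1 shows that this proviso cannot be dropped.

### 1.2. Outline

Section 2 recalls the algorithm and sets up the perturbed recurrences. Section 3 verifies them in floating-point arithmetic. Section 4 proves the bounds for the indicators, and section 5 treats truncation. Section 6 gives examples showing sharpness, and section 7 concludes.

### 1.3. Notation

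We write $a=\|A\|_F$ and $\langle X,Y\rangle=\operatorname{tr}(X^TY)$. For a sequence of blocks, $X_{(j)}=[X_1,\dots,X_j]$. Blocks may have no columns, and terms containing a block of index $0$ are omitted. The symbol $\mathcal O(x)$ denotes a quantity of norm at most $p(m)x$, where the polynomial $p$ does not depend on $A$, the parameters of the algorithm, the step number, or the random draws.

## 2. Background

### 2.1. The algorithm `randUBV`

The routine `deflQR` of [6] computes a QR factorization with column pivoting. It discards the trailing rows of the triangular factor whose diagonal entries are below $\delta$ in magnitude, together with the matching columns of the orthogonal factor. Starting from a random orthonormal $V_1\in\mathbb R^{n\times b}$, step $j$ of `randUBV` is as follows.

1. Apply `deflQR` to $AV_j-U_{j-1}L_j$, obtaining $U_jR_j$.
2. Reorthogonalize $A^TU_j-V_jR_j^T$ against $V_{(j)}$ and apply `deflQR`, obtaining $V_{j+1}L_{j+1}^T$.
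3. If $V_{j+1}$ has fewer than $b$ columns, augment it with orthogonalized random vectors and pad $L_{j+1}$ with zero columns.

After $k$ steps, put $U=U_{(k)}$, $V=V_{(k+1)}$, and
$$B=B_k=\begin{bmatrix}R_1&L_2&&\\&\ddots&\ddots&\\&&R_k&L_{k+1}\end{bmatrix}.$$
The iteration stops once $E<\tau^2a^2$.

Let $B'=B_k'$ be $B$ without its last block column, and let $E'=a^2-\|B'\|_F^2$. We study the two errors
$$\rho=\|A-UBV^T\|_F,\qquad \rho'=\|A-UB'V_{(k)}^T\|_F .$$

### 2.2. Perturbed recurrences

**Definition 2.1.** A *run* of length $k$ consists of matrices satisfying, for $1\le j\le k$,
$$AV_j=U_{j-1}L_j+U_jR_j+F_j, \tag{2.1}$$
$$A^TU_j=V_jR_j^T+V_{j+1}L_{j+1}^T+K_j+G_j, \tag{2.2}$$
with $\operatorname{range}K_j\subseteq\operatorname{range}V_{(j)}$ and $\eta=\|V^TV-I\|_F\le1/4$. The run is *normalized* if each individual block $U_j$ and $V_j$ has orthonormal columns.

The residuals $F_j$ and $G_j$ account for roundoff and deflation. The matrix $K_j$ is what reorthogonalization removes, and it need not be small.

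Put $F=F_{(k)}$, $G=G_{(k)}$, $Y_j=V_{j+1}L_{j+1}^T$, and $M=UB$. The block columns of $M$ are $M_j=U_{j-1}L_j+U_jR_j$ for $j\le k$, and $M_{k+1}=U_kL_{k+1}$. Define
$$\alpha=\max\{\|A\|_2,\|A^TU_k\|_2,\|B\|_2,\|M\|_2\},\qquad \xi^2=\|F\|_F^2+\|G\|_F^2,\qquad \beta=\xi+\alpha\eta .$$
For the unperturbed process, $\alpha=\|A\|_2$ and $\beta=0$. For a normalized run we also define
$$\phi^2=\sum_{j=1}^k\left(\|U_j^TF_j\|_F^2+\|Y_jY_j^\dagger G_j\|_F^2\right).$$
This measures the residuals only along the directions that were kept. Deflation contributes to $\xi$ but not to $\phi$.

## 3. Implementation details

### 3.1. Reorthogonalization

We allow two implementations of steps 2 and 3.

The *Gram–Schmidt version* makes at most two passes of block classical Gram–Schmidt in each step, against any subset of the columns of $V_{(j)}$. It includes the algorithm of [6] and partial reorthogonalization [11]. For this version, $\eta$ and
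$$\eta_0=\max_j\|V_j^TV_j-I\|_F\le\eta$$
are parameters in our bounds. We have $\eta_0=\mathcal O(u)$ whenever each augmented block is orthonormal to working precision.

The *Householder version* uses a standard device [4, 15]: it represents $V_{(j)}$ as the leading columns of a product of reflectors. In step 2 it applies these reflectors to $A^TU_j-V_jR_j^T$ and drops the rows belonging to $V_{(j)}$. It then applies `deflQR` to the remaining rows and appends the reflectors of the retained columns. Augmenting vectors are processed in the same way, without deflation, as long as unused coordinates remain. The block $V_{j+1}$ is formed by applying the product to columns of the identity. As with full Gram–Schmidt, the total cost is proportional to $n(kb)^2$.

### 3.2. Rounding errors

We use the standard model of floating-point arithmetic without underflow or overflow. All QR factorizations use Householder reflectors. We need the following facts from [7, §3.5, Lemma 19.3, Theorem 19.4].

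- A computed product $XY$ has error $\mathcal O(u)\|X\|_F\|Y\|_F$.
- Applying at most $m$ computed reflectors to $X$ gives $QX+\mathcal O(u)\|X\|_F$, where $Q$ is exactly orthogonal and is the product of the corresponding exact reflectors.
- The computed triangular factor of $X$ is the exact one for $X+\mathcal O(u)\|X\|_F$, with such a product as the orthogonal factor.

In all floating-point statements we assume that $u\le1/p_0(m)$ for a sufficiently large fixed polynomial $p_0$. For the Gram–Schmidt version we assume the same of $\eta$.

Let $\Delta^2$ be the sum of the squares of all entries discarded from triangular factors. If pivoting selects a column of largest norm, then $\Delta\le\delta\sqrt{d'}$, where $d'$ counts the deflated columns on both sides.

**Lemma 3.1.** *In either version, the stored matrices form a run with $\xi\le\Delta+\mathcal O(u)a$, and $\alpha$, $\Delta$, $\|B\|_F$, and $\|K_j\|_F$ are $\mathcal O(a)$. There is also a normalized run with the same $B$, marked by tildes, for which*
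$$\tilde U-U=\mathcal O(u),\qquad \tilde V-V=\mathcal O(u+\eta_0),\qquad \tilde K_j-K_j=\mathcal O(u+\eta_0)a,$$
$$\tilde\phi=\mathcal O(u+\eta_0)a,\qquad \tilde\xi\le\Delta+\mathcal O(u+\eta_0)a .$$
*In the Householder version, $\eta=\mathcal O(u)$.*

*Proof.* In the Householder version, appending reflectors does not change the earlier columns of their exact product. Thus $V$ is within $\mathcal O(u)$ of the leading columns of a single orthogonal matrix, which proves the last claim.

Next we bound the computed quantities. For any submatrix $V_*$ of columns of $V$ we have $\|I-V_*V_*^T\|_2\le1$. In both versions, therefore, each input to `deflQR` has Frobenius norm at most $(1+\mathcal O(u+\eta))(a+x)$, where $x$ is the Frobenius norm of the coefficient block from the previous call. There are at most $2n$ calls, so all inputs and coefficients are $\mathcal O(a)$. Since $\|U\|_2\le2\sqrt k$, so is $\alpha$.

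Let $C_j=\mathcal O(a)$ hold the computed Gram–Schmidt coefficients, or the dropped rows in the Householder version, and set $K_j=V_{(j)}C_j$. Consider either of the matrices
$$X=AV_j-U_{j-1}L_j,\qquad X=A^TU_j-V_jR_j^T-K_j .$$
By the facts above,
$$X=Q_1R_{\rm keep}+Q_2R_{\rm drop}+\mathcal O(u)a. \tag{3.1}$$
Here $[Q_1,Q_2]$ has exactly orthonormal columns, and $R_{\rm keep}$ and $R_{\rm drop}$ are the retained and discarded rows with the pivoting undone. The stored basis is $Q_1+\mathcal O(u)$. This gives (2.1), (2.2), and the bound on $\xi$.

For the normalized run, take $\tilde U_j$ to be the corresponding $Q_1$. Take $\tilde V_{j+1}=[Q_1,Q']$, where $Q'$ is the orthonormal polar factor of $(I-Q_1Q_1^T)V_{\rm aug}$ and $V_{\rm aug}$ holds the augmenting columns. Since $Q_1^TV_{\rm aug}$ and $V_{\rm aug}^TV_{\rm aug}-I$ are $\mathcal O(u+\eta_0)$, so is $Q'-V_{\rm aug}$. Let $\tilde V_1$ be the polar factor of $V_1$, and let $\tilde K_j=\tilde V_{(j)}C_j$.

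By (3.1), every residual of this run has the form $Q_2R_{\rm drop}+\mathcal O(u+\eta_0)a$, which bounds $\tilde\xi$. Since $Q_1^TQ_2=0$, the first summand does not contribute to $\tilde\phi$. ∎

## 4. Approximation accuracy

Fix a run. Let $P_j$ be the orthogonal projector onto the range of $V_{(j)}$, with $P_0=0$, and put
$$N_j=V_{(j-1)}^TV_j,\qquad \nu_j=\|N_j\|_F,\qquad \pi_j=\|P_{j-1}V_j\|_F,\qquad \omega_j=\|V_j^TV_j-I\|_F .$$
Then $\eta^2=\sum\omega_j^2+2\sum\nu_j^2$ and $\pi_j^2\le\nu_j^2/(1-\eta)$, so
$$\sum\omega_j^2\le\eta^2,\qquad \sum\nu_j^2\le\tfrac12\eta^2,\qquad \sum\pi_j^2\le\tfrac23\eta^2. \tag{4.1}$$

The matrices $W_j=(I-P_{j-1})V_j$ have mutually orthogonal ranges, and $\|W_j\|_2^2\le5/4$. They satisfy $V_j^TW_j=W_j^TW_j=I+\Theta_j$ with $\|\Theta_j\|_F\le\omega_j+\pi_j^2$. Because $W_j$ is orthogonal to $V_i$ and $K_i$ for $i<j$, relation (2.2) gives
$$U_{(j-1)}^TAW_j=\begin{bmatrix}0\\L_j(I+\Theta_j)\end{bmatrix}+G_{(j-1)}^TW_j,\qquad 2\le j\le k+1. \tag{4.2}$$
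This identity takes the place of the orthogonality of $U$.

The expansion of $\|MV^T\|_F^2$ contains cross terms $\mu_j$ that couple each block to all earlier ones. We first show that they can be replaced by terms $c_j$ involving only adjacent blocks, where
$$\mu_j=\langle M_{(j-1)}N_j,M_j\rangle,\qquad c_j=\langle V_{j-1}R_{j-1}^T,\,V_jL_j^T\rangle,\qquad \mu_1=c_1=0 .$$

**Lemma 4.1.** *For every run,*
$$\sum_{j=2}^k|\mu_j-c_j|\le2\alpha\eta\beta\qquad\text{and}\qquad|\mu_{k+1}-c_{k+1}-\langle K_k,Y_k\rangle|\le2\alpha\eta\beta .$$

*Proof.* Let $2\le j\le k$. By (2.1), $M_j=AP_{j-1}V_j-F_j+AW_j$. Also $M_{(j-1)}=U_{(j-1)}B_{j-1}'$, and the last block row of $B_{j-1}'N_j$ is $R_{j-1}V_{j-1}^TV_j$. Since $\langle R_{j-1}V_{j-1}^TV_j,L_j\rangle=c_j$, identity (4.2) yields
$$\begin{aligned}\mu_j-c_j={}&\langle M_{(j-1)}N_j,AP_{j-1}V_j\rangle+\langle R_{j-1}V_{j-1}^TV_j,L_j\Theta_j\rangle\\&-\langle M_{(j-1)}N_j,F_j\rangle+\langle B_{j-1}'N_j,G_{(j-1)}^TW_j\rangle .\end{aligned}$$
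The four terms are bounded in magnitude by
$$\alpha^2\nu_j\pi_j,\qquad \alpha^2\nu_j(\omega_j+\pi_j^2),\qquad \alpha\nu_j\|F_j\|_F,\qquad \alpha\nu_j\|G^TW_j\|_F .$$
Sum over $j$ and apply the Cauchy–Schwarz inequality, using (4.1), $\eta\le1/4$, and $\sum\|G^TW_j\|_F^2\le\frac54\|G\|_F^2$. Each of the first two sums is at most $\alpha^2\eta^2$, and each of the last two is at most $\alpha\eta\xi$. This proves the first bound.

For the second, $M_{(k)}=AV_{(k)}-F$ gives
$$\mu_{k+1}=\langle A^TU_k,V_{(k)}V_{(k)}^TY_k\rangle-\langle F,M_{k+1}N_{k+1}^T\rangle .$$
Write $V_{(k)}V_{(k)}^T=P_k+D$. Then $D=D^T=DP_k$ and $\|D\|_F\le\eta$. Substituting (2.2) into $\langle A^TU_k,P_kY_k\rangle$, we obtain
$$\begin{aligned}\mu_{k+1}-c_{k+1}-\langle K_k,Y_k\rangle={}&\|P_kY_k\|_F^2+\langle DA^TU_k,P_kY_k\rangle\\&+\langle G_k,P_kY_k\rangle-\langle F,M_{k+1}N_{k+1}^T\rangle .\end{aligned}$$
We have $\|P_kY_k\|_F\le\alpha\pi_{k+1}\le\alpha\eta$. Hence the first two terms are each at most $\alpha^2\eta^2$ in magnitude, and the last two are each at most $\alpha\eta\xi$. ∎

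We can now express the error through local quantities. Define
$$t_j=2\langle AV_j,M_j\rangle-\langle M_j^TM_j,V_j^TV_j\rangle-2c_j,\qquad S=a^2-\sum_{j=1}^kt_j. \tag{4.3}$$

**Theorem 4.2.** *For every run,*
$$|\rho'^2-S|\le4\alpha\eta\beta\qquad\text{and}\qquad\big|\rho^2-\big(S-t_{k+1}+2\langle K_k,Y_k\rangle\big)\big|\le8\alpha\eta\beta .$$

*Proof.* For $q=k$ and $q=k+1$, expanding the square gives
$$\Big\|A-\sum_{j\le q}M_jV_j^T\Big\|_F^2=a^2-\sum_{j\le q}t_j+2\sum_{j\le q}(\mu_j-c_j).$$
Now apply Lemma 4.1. ∎

The remainder $\alpha\eta\beta=\alpha\eta\xi+\alpha^2\eta^2$ is of second order in the perturbations. To compare the formula with $E$, put
$$\kappa=\sum_{j=1}^{k-1}\langle K_j,Y_j\rangle .$$
Each summand is the inner product of what reorthogonalization removed with what it kept. It is therefore cheap to accumulate.

**Theorem 4.3.** *For every normalized run,*
$$|\rho^2-(E-2\kappa)|\le2\phi\|B\|_F+8\alpha\eta\beta,$$
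*and the same holds with $\rho',E'$ in place of $\rho,E$. If $V^TV=I$, then*
$$\rho^2=E-2\sum_{j=1}^k\big(\langle F_j,U_jR_j\rangle+\langle G_j,Y_j\rangle\big),\qquad\text{so}\qquad|\rho^2-E|\le2\phi\|B\|_F. \tag{4.4}$$

*Proof.* Let $j\le k$. Since the blocks are orthonormal,
$$t_j+2c_j=\Big(2\langle AV_j,U_{j-1}L_j\rangle-\|L_j\|_F^2\Big)+\Big(2\langle AV_j-U_{j-1}L_j,U_jR_j\rangle-\|R_j\|_F^2\Big).$$
By (2.1), the second bracket equals $\|R_j\|_F^2+2\langle F_j,U_jR_j\rangle$. By (2.2),
$$\langle AV_j,U_{j-1}L_j\rangle=\langle A^TU_{j-1},Y_{j-1}\rangle=c_j+\|L_j\|_F^2+\langle K_{j-1}+G_{j-1},Y_{j-1}\rangle .$$
It follows that
$$t_j=\|L_j\|_F^2+\|R_j\|_F^2+2\langle F_j,U_jR_j\rangle+2\langle K_{j-1}+G_{j-1},Y_{j-1}\rangle,$$
where $L_1=0$. The same computation applies to $j=k+1$, without the terms containing $R_j$. Summing over $j$,
$$S-t_{k+1}+2\langle K_k,Y_k\rangle=E-2\kappa-2\sum_{j=1}^k\big(\langle F_j,U_jR_j\rangle+\langle G_j,Y_j\rangle\big).$$
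By the Cauchy–Schwarz inequality, the last sum has magnitude at most $\phi\|B\|_F$. Theorem 4.2 now gives the first claim. Summing only to $j=k$ gives the claim for $\rho'$. If $V^TV=I$, then $\eta=\kappa=0$, which proves (4.4). ∎

The product $U_{j-1}^TU_j$ is never estimated in this proof. That is possible because we use both recurrences, whereas the proof of (1.1) uses only (2.1). The general strategy of justifying an error estimate by local relations is that of Strakoš and Tichý [14] for conjugate gradients.

Combining these results with Lemma 3.1 gives the main theorem.

**Theorem 4.4.** *Let $U,B,V$ be the stored factors after any number of steps of either version of `randUBV`, with any block size and deflation tolerance, under the conventions of section 3.2. Let $\hat E$ and $\hat\kappa$ be the values of $E$ and $\kappa$ computed in working precision. Let $\hat S$ be the value of (4.3) computed from the stored data with unit roundoff $u^2$. Then*
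$$|\rho^2-\hat E|=\mathcal O(u+\eta)\,a^2, \tag{4.5}$$
$$|\rho^2-(\hat E-2\hat\kappa)|=\mathcal O(u+\eta_0+\eta^2)\,a^2+\mathcal O(\eta)\,\Delta a, \tag{4.6}$$
$$|\rho'^2-\hat S|=\mathcal O(u^2+\eta^2)\,a^2+\mathcal O(\eta)\,\Delta a. \tag{4.7}$$
*In particular, for every input and every random draw, the Householder version satisfies*
$$|\rho^2-\hat E|=\mathcal O(u)\,a^2\qquad\text{and}\qquad|\rho'^2-\hat S|=\mathcal O(u)\,(ua+\Delta)\,a .$$

*Proof.* By the norm bounds in Lemma 3.1, $\hat E-E$ and $\hat\kappa-\kappa$ are $\mathcal O(u)a^2$, and $\hat S-S=\mathcal O(u^2)a^2$.

Apply Theorem 4.3 to the normalized run of Lemma 3.1. It has the same $E$, and its values of $\rho^2$ and $\kappa$ differ from those of the stored run by $\mathcal O(u+\eta_0)a^2$. Moreover, $\tilde\alpha=\mathcal O(a)$ and $\tilde\eta\le\eta+\mathcal O(u+\eta_0)$. Inserting the bounds on $\tilde\phi$ and $\tilde\xi$, and using $\Delta=\mathcal O(a)$, gives (4.6).

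Next, $|\kappa|\le\sum\|K_j\|_F\|P_jY_j\|_F=\mathcal O(\eta)a^2$. Since $\eta_0\le\eta$ and $\Delta=\mathcal O(a)$, (4.6) implies (4.5).

For (4.7), apply Theorem 4.2 to the stored run itself, for which $\beta\le\Delta+\mathcal O(u+\eta)a$. ∎

If $\eta_0=\mathcal O(u)$ and $\Delta=\mathcal O(\sqrt u)a$, then (4.6) shows that $\eta=\mathcal O(\sqrt u)$ is as good as full orthogonality. This parallels Simon's result on semiorthogonality for the symmetric Lanczos process [11], although here one of the two bases is not controlled at all.

Write $\hat S_+=\max\{\hat S,0\}$. For $x,y\ge0$ we have $|x-y|\le|x^2-y^2|^{1/2}$ and $\sqrt{xy}\le x+y$, so (4.7) gives
$$\big|\rho'-\hat S_+^{1/2}\big|\le\Delta+\mathcal O(u+\eta)\,a. \tag{4.8}$$
Doubled precision is needed once for $a^2$. In each step it is needed for the product $AV_j$, which can be rounded and reused by the iteration, and for a constant times $(m+n)b^2$ further operations. The products with $A^T$, the QR factorizations, the reorthogonalization, and the stored bases all stay in working precision. Neither $U^TU$ nor $V^TV$ is formed.

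Because the bounds are two-sided, they also show that the stopping test is eventually met. Suppose that the Householder version runs until $V_{k+1}$ is empty. Then $V$ is square and $A-MV^T=A(I-VV^T)+FV^T$, so $\rho=\rho'\le\Delta+\mathcal O(u)a$. At that point $\hat E\le\Delta^2+\mathcal O(u)a^2$ and $\hat S_+^{1/2}\le2\Delta+\mathcal O(u)a$.

## 5. Postprocessing of $B$

Truncating the SVD of $B$ replaces it by $B\Pi$ for an orthogonal projector $\Pi$. To analyze this step we need a matrix version of the Pythagorean identity. The proof of the next lemma uses Sheffield's augmented Householder matrices, as developed by Paige [10] and applied to bidiagonalization in [1, 2]. We adapt the construction to blocks, deflation, and an incomplete reduction, with constants independent of $k$.

**Lemma 5.1.** *For every normalized run there are an orthogonal matrix $Q$ and a matrix $\bar V$ with orthonormal columns such that, with $Z=[0,\dots,0,A\bar V_{k+1}-M_{k+1}]$,*
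$$\|V-\bar V\|_F\le\eta,\qquad\|A\bar V-M-Z\|_F\le\beta,\qquad\left\|Q\begin{bmatrix}0\\A\bar V\end{bmatrix}-\begin{bmatrix}B\\Z\end{bmatrix}\right\|_F\le\sqrt5\,\beta .$$

*Proof.* Let $\Gamma_j=(W_j^TW_j)^{1/2}=(I-V_j^TP_{j-1}V_j)^{1/2}$ and $\bar V_j=W_j\Gamma_j^{-1}$. By (4.1), the eigenvalues of $\Gamma_j$ lie in $[\frac12,1]$. Hence $\operatorname{tr}(I-\Gamma_j)\le\frac23\pi_j^2$, and so $\sum\operatorname{tr}(I-\Gamma_j)\le\frac12\eta^2$. Since $\|V_j-\bar V_j\|_F^2=2\operatorname{tr}(I-\Gamma_j)$, the first bound follows.

For $j\le k$, let $X_j=A\bar V_j-M_j=F_j+A(\bar V_j-V_j)$. Then $\|X_{(k)}\|_F\le\|F\|_F+\alpha\eta\le\beta$, which is the second bound.

For the third, multiply (4.2) on the right by $\Gamma_j^{-1}$ to get
$$U_{(j-1)}^TA\bar V_j=\begin{bmatrix}0\\L_j\end{bmatrix}+H_j,\qquad H_j=\begin{bmatrix}0\\L_j(\Gamma_j-I)\end{bmatrix}+G_{(j-1)}^T\bar V_j .$$
Here $(\sum\|H_j\|_F^2)^{1/2}\le\|G\|_F+\frac12\alpha\eta^2$.

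Partition an identity matrix as $[J_1,\dots,J_k]$, conformally with the columns of $U$. Define the orthogonal matrices
$$Q_i=I-\begin{bmatrix}-J_i\\U_i\end{bmatrix}\begin{bmatrix}-J_i\\U_i\end{bmatrix}^T,\qquad Q=Q_k\cdots Q_1 .$$
Fix $j$, and let $T$ be the strictly block lower triangular part of $U_{(j-1)}^TU_{(j-1)}$. Applying the reflectors one at a time shows that
$$Q_{j-1}\cdots Q_1\begin{bmatrix}0\\A\bar V_j\end{bmatrix}=\begin{bmatrix}J_{(j-1)}C\\A\bar V_j-U_{(j-1)}C\end{bmatrix},\qquad\text{where }(I+T)C=U_{(j-1)}^TA\bar V_j. \tag{5.1}$$
The last block column of $T$ is zero, so $C=\left[\begin{smallmatrix}0\\L_j\end{smallmatrix}\right]+C_*$ with $(I+T)C_*=H_j$. Thus the matrix in (5.1) differs from
$$\begin{bmatrix}J_{j-1}L_j\\A\bar V_j-U_{j-1}L_j\end{bmatrix} \tag{5.2}$$
by a matrix whose Frobenius norm $\gamma$ satisfies
$$\gamma^2=\|C_*\|_F^2+\|U_{(j-1)}C_*\|_F^2=\langle C_*,(2I+T+T^T)C_*\rangle=2\langle C_*,H_j\rangle\le2\gamma\|H_j\|_F .$$
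Hence $\gamma\le2\|H_j\|_F$.

For $j=k+1$, (5.2) is the last block column of $\left[\begin{smallmatrix}B\\Z\end{smallmatrix}\right]$. For $j\le k$, its lower block is $U_jR_j+X_j$, and
$$Q_k\cdots Q_j\begin{bmatrix}J_{j-1}L_j\\U_jR_j\end{bmatrix}=\begin{bmatrix}J_{j-1}L_j+J_jR_j\\0\end{bmatrix}$$
is the $j$th block column of $\left[\begin{smallmatrix}B\\Z\end{smallmatrix}\right]$. The total discrepancy is therefore at most
$$2\Big(\sum\|H_j\|_F^2\Big)^{1/2}+\|X_{(k)}\|_F\le2\|G\|_F+\|F\|_F+\tfrac54\alpha\eta\le\sqrt5\,\beta.\qquad∎$$

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $B'$, and let $\hat U_r$ hold its first $r$ left singular vectors.

**Theorem 5.2.** *For every normalized run and every orthogonal projector $\Pi$,*
$$\Big|\,\|A-UB\Pi V^T\|_F-\big(\rho^2+\|B(I-\Pi)\|_F^2\big)^{1/2}\Big|\le6\beta. \tag{5.3}$$
*The same holds with $B',V_{(k)},\rho'$ in place of $B,V,\rho$. If $\sigma_r>0$, then every singular value of $U\hat U_r$ is within $4\beta/\sigma_r$ of $1$.*

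*Proof.* Put $\Pi^\perp=I-\Pi$ and $\zeta=\|A(I-\bar V\bar V^T)\|_F$. By orthogonality, $f(\Pi)=\|A-M\Pi\bar V^T\|_F$ is the length of the vector
$$\big(\zeta,\ \|(A\bar V-M)\Pi\|_F,\ \|A\bar V\Pi^\perp\|_F\big).$$
By Lemma 5.1, this vector is within $\sqrt6\,\beta$ of
$$\Big(\zeta,\ \|Z\Pi\|_F,\ \big(\|B\Pi^\perp\|_F^2+\|Z\Pi^\perp\|_F^2\big)^{1/2}\Big),$$
whose squared length is $\zeta^2+\|Z\|_F^2+\|B\Pi^\perp\|_F^2$. For $\Pi=I$ the distance is at most $\beta$. Consequently,
$$\big|f(\Pi)-(f(I)^2+\|B\Pi^\perp\|_F^2)^{1/2}\big|\le(\sqrt6+1)\beta .$$
Replacing $\bar V$ by $V$ changes each of $f(\Pi)$ and $f(I)$ by at most $\alpha\eta\le\beta$. Since $\sqrt6+3<6$, this proves (5.3).

The bounds of Lemma 5.1 remain true when the last block column is deleted, and $Z$ then becomes zero. The same argument therefore applies to $B'$.

These shortened bounds also give, for every vector $z$,
$$\big|\,\|UB'z\|_2-\|B'z\|_2\big|\le(1+\sqrt5)\,\beta\,\|z\|_2,$$
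by comparing both norms with $\|A\bar V_{(k)}z\|_2$. Given a unit vector $x$, choose $z$ with $B'z=\hat U_rx$ and $\|z\|_2\le1/\sigma_r$. The last claim follows. ∎

Hallman recommends stopping at a tolerance $\tau_{\rm stop}$ slightly below the truncation tolerance $\tau_{\rm err}$, in order to reduce the final rank. The same practice keeps $\sigma_r$ away from zero. In the next statement the SVD of $B'$ is taken to be exact.

**Corollary 5.3.** *In the setting of Theorem 4.4, let $[B']_r$ be a rank-$r$ truncated SVD of $B'$. For every $r$,*
$$\Big|\,\|A-U[B']_rV_{(k)}^T\|_F-\Big(\hat S_++\sum_{i>r}\sigma_i^2\Big)^{1/2}\Big|\le7\Delta+\mathcal O(u+\eta)\,a .$$
*Suppose further that $E'\le\tau_{\rm stop}^2a^2$, where $0\le\tau_{\rm stop}<\tau_{\rm err}<1$. Let $r$ be the smallest integer with $a^2-\sum_{i\le r}\sigma_i^2\le\tau_{\rm err}^2a^2$, and let $\ell$ be the number of columns of $U$. Then every singular value of $U\hat U_r$ differs from $1$ by at most*
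$$\Big(\frac{4\Delta}{a}+\mathcal O(u+\eta)\Big)\sqrt{\frac{\ell}{\tau_{\rm err}^2-\tau_{\rm stop}^2}} .$$

*Proof.* The normalized run of Lemma 3.1 has $\tilde\beta\le\Delta+\mathcal O(u+\eta)a$. Returning from it to the stored factors changes each approximation by $\mathcal O(u+\eta)a$, and changes $U\hat U_r$ by $\mathcal O(u)$. The first claim thus follows from Theorem 5.2 and (4.8).

Minimality of $r$ gives $E'+\sum_{i\ge r}\sigma_i^2>\tau_{\rm err}^2a^2$, so $\ell\sigma_r^2>(\tau_{\rm err}^2-\tau_{\rm stop}^2)a^2$. The last part of Theorem 5.2 completes the proof. ∎

The value of $E'$ at step $k+1$ is at most the value of $E$ at step $k$. One further step after the usual stopping test therefore suffices for the corollary to apply. No condition number of $A$ or $B$ enters the bound.

## 6. Examples

The following examples have $b=1$ and are evaluated exactly. We write $e_i$ for the coordinate vectors.

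**Example 6.1 (loss of orthogonality at a rough tolerance).** Let $0<\delta<1/2$, $h=3\delta/4$, and
$$A=\begin{bmatrix}1&h&0\\0&h&1\\0&0&0\end{bmatrix},\qquad V_1=e_1 .$$
Then $U_1=e_1$, and $A^TU_1-V_1=he_2$ is deflated. Suppose that augmentation gives $V_2=e_2$. Since $\sqrt2h>\delta$, the next step produces
$$U_2=\frac{e_1+e_2}{\sqrt2},\qquad K_2=\frac{e_1}{\sqrt2},\qquad V_3=e_3,\qquad B=\begin{bmatrix}1&0&0\\0&\sqrt2h&1/\sqrt2\end{bmatrix}.$$
With $\tau_{\rm stop}=0.6$ the algorithm stops here, and $\rho^2=E=1/2$, as (4.4) predicts. However, $U_1^TU_2=1/\sqrt2$, so the right side of (1.1) exceeds $2\sqrt2\,\|A\|_F^2$ no matter how small $\delta$ is.

With $\tau_{\rm err}=0.7$, both singular triplets of $B$ are retained. The rows of $B$ are orthogonal, so the returned left singular vectors are $U_1$ and $U_2$, which meet at $45^\circ$. Thus $B'$ cannot be replaced by $B$ in the orthogonality statements of section 5. All threshold comparisons here are strict, so the failure persists on an open set of random draws.

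**Example 6.2 (the first-order term).** For $0\le h<1$, let $A_h=\operatorname{diag}(1-h,\,0,\,\sqrt{2h-h^2})$, so that $\|A_h\|_F=1$. The factors $U=e_1$, $V=[e_1,e_2]$, and $B=[1,0]$ form a normalized run with $F_1=G_1=-he_1$ and $K_1=0$. Here $E=0$, $\phi=h$, and $\rho^2=2h$, so the inequality in (4.4) is attained.

The data $\|A\|_F,U,B,V$ do not depend on $h$. Over runs with residuals of order $u$, no indicator based on these data alone can therefore resolve errors below order $\sqrt u$. Some extra information, such as the accurate products used in $\hat S$, is necessary.

**Example 6.3 (the second-order term).** Let $A=e_1(e_1+e_2)^T$, $U_1=V_1=e_1$, $R_1=1$, $K_1=-he_1$, and $Y_1=he_1+e_2$. Taking $V_2$ of unit length gives a normalized run of length one with $\xi=\kappa=0$. We have $\rho^2=h^2$, $E=-h^2$, and $\alpha^2\eta^2\le4h^2$. Hence $\rho^2-E\ge\frac12\alpha^2\eta^2$, and the order $\eta^2$ in Theorem 4.3 cannot be improved.

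**Example 6.4 (truncation).** Let $0<h<\delta<1$ and $A=\left[\begin{smallmatrix}1&h\\0&\sqrt{1-h^2}\end{smallmatrix}\right]$. With $V_1=e_1$ and $V_2=e_2$, two steps give $U=A$, $B'=I$, $\rho'=0$, and $\beta=h$. Removing the direction $(e_1+e_2)/\sqrt2$ gives error $\sqrt{1+h}$, against the predicted value $1$. The singular values of $U$ are $\sqrt{1\pm h}$. Both bounds of Theorem 5.2 are thus sharp up to constants. In particular, deflation does affect truncations, even though it does not affect $E$.

## 7. Conclusions

The accuracy of the `randUBV` indicator is governed by local roundoff and by the orthogonality of $V$. Deflation and loss of orthogonality in $U$ do not limit it. The local formula behind this fact also gives indicators for semiorthogonal bases and for tolerances below $\sqrt u$. Truncation is safe as well, and one extra step secures the orthogonality of the retained left singular vectors.

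Some questions remain. The polynomial factors in the floating-point bounds are worst-case, and we have neither optimized them nor measured them experimentally. For a single pass of Gram–Schmidt we give no a priori bound on $\eta$, so our unconditional statements are for the Householder version. Finally, the results certify the error that has been reached, and say nothing about how many steps are needed to reach it.
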